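\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Cr}{\mathscr{C}}
\newcommand{\Rr}{\mathscr{R}}
\newcommand{\Csh}{\mathscr{C}_{\mathrm{Sh}}}
\newcommand{\Rv}{\mathbf{R}}
\newcommand{\Cv}{\mathbf{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Fam}{\mathcal{F}}

\begin{document}

\title{Distributed Index Coding with Split Messages:\\
Composite Coding Is Optimal\\ or Capacity Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we classify all side information graphs for distributed index coding, in the setting where each message may be split into any number of parts and each part is stored on its own set of servers. The classification depends on one forbidden configuration, which can be detected in polynomial time. First, if the graph does not contain it, we find the capacity region for every placement of the parts and all link capacities. The region is given by a linear program of polynomial size, and it is achieved by distributed composite coding and by linear codes over every finite field. Next, if the graph contains the configuration, we show that membership in the capacity region is undecidable when the placement is part of the input. This holds for zero error and for vanishing error. All graphs on three receivers are of the first kind, while two separate pairs of receivers, in which each knows its partner's message, are already of the second.
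\end{abstract}

\section{Introduction}\label{sec:intro}

In index coding \cite{BK}, a server broadcasts to receivers that already know some of the messages. Ong, Ho, and Lim \cite{OHL} considered a special case with several servers. Sadeghi, Arbabjolfaei, and Kim \cite{SAK} formulated the general \emph{distributed} problem, with a server of arbitrary link capacity for each set of messages. They extended the polymatroidal outer bound and the composite coding scheme of \cite{ABKSW} and solved all problems with three messages. One group of these problems needed an additional inequality, and one four-message problem needed a stronger scheme. They asked for tighter outer bounds and for the graph structural properties of the problem. The inner and outer bounds were improved in \cite{LOJ,LSAK}, and \cite{LSAK} gives the sum-capacity of all 218 four-message problems with equal link capacities. This leaves open how far such improvements can go, and for which side information graphs the problem can be solved at all.

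For general networks, much is known on the negative side. Two sessions already carry the difficulty of the general problem \cite{CG,KATW}, and exact solvability is undecidable \cite{Li,KY}. So are membership in the almost entropic cone \cite{Yashfe} and comparison of the centralized index coding rate with a threshold \cite{Chen}. In the last result the side information graph is part of the input, so it does not say which graphs are hard. Chan and Grant \cite{CG} asked for a classification of the networks and demands whose capacity regions are given by linear programming bounds.

In this paper, we give such a classification for distributed index coding with split messages. We fix the side information graph and allow each message to consist of parts that are stored on different servers. Splitting makes no difference with a single server, and a split problem is again an instance of the model of \cite{SAK}. First, we define a configuration called an \emph{obstruction}. For graphs without one, we prove an outer bound and show that the composite coding scheme of \cite[Sec.~IV-B]{SAK} meets it, with decoding sets that are read off the graph. Next, for every fixed graph with an obstruction, we show that no algorithm determines the capacity region for all placements of the parts. Thus, if any computable bound is tight for all placements and link capacities on a graph, then the composite coding bound is. The negative results need many parts and servers. They make no claim about the unsplit problem on the same graph.

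The hardness proof embeds systems of functional dependencies into the receivers of an obstruction. The undecidable systems that we embed follow K\"uhne and Yashfe \cite{KY,Yashfe}. The new contributions are the capacity theorem, the embedding, and the fact that together they cover every graph.

Throughout, $[n]=\{1,\ldots,n\}$ and $W^c=[n]\setminus W$. For a vector $c$ and a set $U$ of coordinates, $c(U)$ is the sum of the entries in $U$. The symbol $\FF$ denotes a finite field.

\section{System Model and Problem Setup}\label{sec:model}

There are $n$ receivers. Receiver $j$ wants message $j$ and knows the messages in $A_j\subseteq[n]\setminus\{j\}$. Its interfering messages are $B_j=[n]\setminus(A_j\cup\{j\})$. The side information graph $G$ has an edge $i\to j$ when $i\in A_j$. As in \cite{SAK}, we specify $G$ by listing the pairs $(j|A_j)$. A set of receivers is \emph{acyclic} if it induces no directed cycle.

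A \emph{placement} for $G$ consists of a finite set $M$ of servers and a finite set $P$ of \emph{parts}. Each part $p$ belongs to one message and is stored on a nonempty set $M_p\subseteq M$. A message may have no parts. We write $P(W)$ for the set of parts of the messages in $W$. The parts $X_p$ are independent and uniform, $X_L=(X_p)_{p\in L}$, and $X(W)=X_{P(W)}$. Server $s$ broadcasts a function $Y_s$ of its parts over a noiseless link of capacity $C_s$. Receiver $j$ must recover $X(\{j\})$ from $Y=(Y_s)_{s\in M}$ and $X(A_j)$.

The model of \cite{SAK} has one part per message and one server per nonempty set of messages. Conversely, every placement is a problem in that model. One replaces each vertex of $G$ by nonadjacent copies, one per part, merges servers that store the same parts, and gives capacity zero to the absent servers.

A code for $(\Rv,\Cv)$ has parts of $\ell_p\ge rR_p$ bits and broadcasts of $\ell_s\le rC_s$ bits, for some positive integer $r$. The capacity region $\Cr(\Cv)$ is the closure of the set of $\Rv\ge0$ that have codes with arbitrarily small error probability. The region $\Cr_0(\Cv)$ is defined in the same way with zero error. For $\Cr_\FF(\Cv)$ we use zero-error vector linear codes over $\FF$ and count symbols instead of bits.

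A \emph{polymatroid} is a nondecreasing submodular set function $h$ with $h(\emptyset)=0$. We write $h(A|B)=h(A\cup B)-h(B)$, and say that $B$ \emph{determines} $A$ if this is zero. A polymatroid is \emph{almost entropic} if it is a limit of entropy functions. These polymatroids form a convex cone \cite{Yeung}. It is \emph{almost $\FF$-linear} if it is a limit of positive multiples of rank functions of subspaces over $\FF$. Both classes are closed under restriction and conditioning.

Let $\Csh(\Cv)$ be the set of $\Rv\ge0$ for which some polymatroid $h$ on the symbols $X_p$, $Y_s$ satisfies, for all $p$, $s$, and $j$,
\begin{align}
&h(X_P)=\textstyle\sum_{p}h(X_p),\qquad h(X_p)\ge R_p,\label{eq:P1}\\
&h(Y_s)\le C_s,\qquad h(Y_s\,|\,X_p: s\in M_p)=0,\label{eq:P2}\\
&h(X(\{j\})\,|\,Y,X(A_j))=0.\label{eq:P3}
\end{align}
This is the outer bound given by all Shannon-type inequalities. If $\Rv\in\Cr(\Cv)$, take codes whose rates approach $\Rv$ and whose error probabilities approach zero, and divide their entropies by $r$. By Fano's inequality these vectors are bounded, and every limit point satisfies \eqref{eq:P1}--\eqref{eq:P3}. Hence $h$ can be taken almost entropic. Likewise, it can be taken almost $\FF$-linear if $\Rv\in\Cr_\FF(\Cv)$. In particular,
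\begin{equation}\label{eq:chain}
\Cr_\FF(\Cv)\subseteq\Cr_0(\Cv)\subseteq\Cr(\Cv)\subseteq\Csh(\Cv).
\end{equation}

\section{Obstructions and the Main Result}\label{sec:main}

A set $W\subseteq[n]$ is \emph{linked} if every receiver in $W$ knows at least one message in $W$. A nonempty linked set contains a cycle, and unions of linked sets are linked. A set $O$ is \emph{blind} to $S$ if the two are disjoint and no receiver in $O$ knows a message in $S$. Two distinct receivers \emph{conflict} unless each knows the other's message.

\begin{definition}\label{def:obs}
An \emph{obstruction} is a triple $(S,O,k)$, with $S,O\subseteq[n]$ nonempty and $k\in[n]\setminus(S\cup O)$, such that
\begin{enumerate}
\item $S$ and $S\cup O\cup\{k\}$ are linked,
\item $O$ is acyclic and blind to $S$, and
\item $k$ conflicts with some receiver in $S$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:main}
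Let $G$ be any side information graph.

(a) Suppose that $G$ has no obstruction. Then the four regions in \eqref{eq:chain} coincide for every placement, every $\Cv$, and every $\FF$. They equal the polytope $\Rr(\Cv)$ defined by \eqref{eq:region} below. Composite coding achieves this polytope, and membership in it can be tested in polynomial time.

(b) Suppose that $G$ has an obstruction. Then no algorithm decides, given a placement for $G$ and rational $\Rv$ and $\Cv$, whether $\Rv\in\Cr(\Cv)$. The same holds for $\Cr_0$ and for each $\Cr_\FF$. Moreover, for some placement and some $\Cv$, a point of $\Cr_0(\Cv)$ lies outside $\Cr_\FF(\Cv)$ for every $\FF$.
\end{theorem}

Part (a) is established in Sections \ref{sec:outer} and \ref{sec:inner}, and part (b) in Section \ref{sec:hard}.

\begin{example}
An obstruction has at least four receivers, so part (a) covers every graph with $n\le3$. It also covers every graph in which all $B_j$ are acyclic, such as a directed cycle. On the other hand, consider
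\[
(1|4);(2|3,4);(3|1,2);(4|2,3),
\]
the problem that led \cite{SAK} to introduce server groupings. It has the obstruction $(\{2,3\},\{1\},4)$. Hence no computable refinement of composite coding is optimal for all placements on this graph.
\end{example}

\begin{example}
Let $G$ be undirected, with an obstruction $(S,O,k)$. Every $o\in O$ is adjacent to $k$ and to no vertex of $S$. Some $a\in S$ is not adjacent to $k$, and $a$ has a neighbor $a'\in S$. So $\{o,k,a',a\}$ induces a four-vertex path or two disjoint edges. Conversely, each of these two graphs has the obstruction $(\{a,a'\},\{o\},k)$. Thus an undirected graph falls under part (a) exactly when it has neither as an induced subgraph. In particular, $(1|2);(2|1);(3|4);(4|3)$ falls under part (b).
\end{example}

We now describe the graphs without an obstruction. Let $S_j$ be the largest linked subset of $B_j$. It is found by repeatedly deleting receivers that know none of the remaining messages. Put
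\[
D_j=(B_j\cup\{j\})\setminus S_j .
\]
By the maximality of $S_j$, the set $D_j$ is acyclic and blind to $S_j$. It will be the decoding set of receiver $j$. Let $\Fam$ consist of $[n]$ and the nonempty sets among $S_1,\ldots,S_n$. For $S\in\Fam$, let $N(S)$ be the set of receivers outside $S$ that conflict with some receiver in $S$.

\begin{lemma}\label{lem:structure}
The graph $G$ has no obstruction if and only if $N(S)$ is acyclic and blind to $S$ for every $S\in\Fam$. In that case the following hold.
\begin{enumerate}
\item Any two members of $\Fam$ are nested or disjoint. Hence each $j$ lies in a smallest member $H_j$, and each member $S\ne[n]$ lies strictly inside a smallest member $S^+$.
\item Every member of $\Fam$ that meets $D_j$ contains $j$.
\item If $S_j\neq\emptyset$, then $H_j=S_j^+$ and $D_j\subseteq N(S_j)$.
\item For each member $S\ne[n]$, some $j$ has $S_j=S$ and $D_j\cap H_j=N(S)\cap S^+$.
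\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app:structure}. The first sentence of the lemma gives a polynomial-time test for obstructions.

\section{Outer Bounds}\label{sec:outer}

In this section, we first give an inequality that is valid for every graph. For $W\subseteq[n]$ and $U\subseteq M$, define
\begin{align*}
R_W(U)&=\textstyle\sum_{p\in P(W):\,M_p\subseteq U}R_p,\\
g_W(U)&=h(Y_U\,|\,Y_{M\setminus U},X(W^c)),
\end{align*}
where $h$ satisfies \eqref{eq:P1}--\eqref{eq:P3}. Both functions are supermodular in $U$, vanish at $U=\emptyset$, and are nondecreasing in $U$ and in $W$. Also $g_W(U)\le C(U)$.

\begin{theorem}\label{thm:key}
If $O$ is acyclic and blind to a possibly empty set $S$, then for all $U\subseteq M$,
\begin{equation}\label{eq:key}
g_{S\cup O}(U)\ge g_S(U)+R_O(U).
\end{equation}
\end{theorem}

The case $S=\emptyset$ gives the generalized maximal acyclic induced subgraph bound of \cite{SAK}.

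Now let $G$ have no obstruction. Let $\Rr(\Cv)$ be the set of $\Rv\ge0$ for which there are vectors $c_S\in\mathbb{R}_{\ge0}^M$, $S\in\Fam\cup\{\emptyset\}$, with $c_\emptyset=0$ and $c_{[n]}=\Cv$, such that
\begin{equation}\label{eq:region}
R_{D_j\cap H_j}(U)\le c_{H_j}(U)-c_{S_j}(U)
\end{equation}
for all $j\in[n]$ and $U\subseteq M$. One may think of $c_S(s)$ as the share of link $s$ that the messages in $S$ may occupy.

\begin{theorem}\label{thm:outer}
If $G$ has no obstruction, then $\Csh(\Cv)\subseteq\Rr(\Cv)$ for every placement and every $\Cv$.
\end{theorem}

Both theorems are proved in Appendix \ref{app:outer}. By the max-flow min-cut theorem, \eqref{eq:region} holds for a given $j$ and all $U$ exactly when each rate $R_p$, $p\in P(D_j\cap H_j)$, can be divided among the servers in $M_p$ so that the total loads are at most $c_{H_j}-c_{S_j}$. Hence $\Rr(\Cv)$ is described by a linear program of polynomial size.

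\begin{example}\label{ex:three}
For $(1);(2|3);(3|2)$ we have $S_1=\{2,3\}$ and $S_2=S_3=\emptyset$. Take unsplit messages and servers indexed by their contents $J$. Then \eqref{eq:region} asks for numbers $0\le c_J\le C_J$ with
\[
R_1\le\sum_{J\ni1}(C_J-c_J),\quad R_2\le\sum_{J\ni2}c_J,\quad R_3\le\sum_{J\ni3}c_J .
\]
Adding these gives
\[
R_1+R_2+R_3\le\textstyle\sum_JC_J+C_{\{2,3\}}+C_{\{1,2,3\}},
\]
the inequality that was derived separately in \cite[App.~B]{SAK}.
\end{example}

\section{Inner Bounds}\label{sec:inner}

In this section, we show that $\Rr(\Cv)$ is achievable. In the composite coding scheme of \cite[Sec.~IV-B]{SAK}, server $s$ assigns a rate $C_{K,s}\geq 0$ to each set $K$ of parts that it stores. We give receiver $j$ the decoding set $P(D_j)$. It then uses exactly the composite indices that avoid $P(S_j)$. The inner bound of \cite{SAK}, with weak inequalities, contains $\Rv$ if $\sum_KC_{K,s}\le C_s$ for all $s$ and
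\begin{equation}\label{eq:composite}
R(L)\le\sum_{K:\,K\cap L\ne\emptyset,\ K\cap P(S_j)=\emptyset}\ \sum_sC_{K,s}
\end{equation}
for all $j$ and all $L\subseteq P(D_j)$.

Given vectors $c_S$ as in \eqref{eq:region}, regard link $s$ as the interval $(0,C_s]$. At the point $\tau$ of this interval, server $s$ combines the parts in
\[
K(s,\tau)=\bigcup_{i:\ \tau\le c_{H_i}(s)}\{p\in P(\{i\}): s\in M_p\}.
\]
Let $C_{K,s}$ be the length of the set $\{\tau:K(s,\tau)=K\}$.

\begin{theorem}\label{thm:inner}
If $G$ has no obstruction and $\Rv\in\Rr(\Cv)$, then these composite rates satisfy \eqref{eq:composite}. Moreover, $\Rv\in\Cr_\FF(\Cv)$ for every $\FF$.
\end{theorem}

The proof is in Appendix \ref{app:inner}. Together with Theorem \ref{thm:outer} and \eqref{eq:chain}, this proves Theorem \ref{thm:main}(a). The decoding sets $D_j$ depend only on $G$, and no server grouping is needed.

\section{Graphs with an Obstruction}\label{sec:hard}

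\subsection{Embedding Functional Dependencies}

A \emph{dependency system} is a finite set $V$ of variables together with rules $L\to v$, where $L\subseteq V$ and $v\in V$. Its parameters are sizes $\rho_v\ge0$ and a number $0\le d\le\rho(V)$. A \emph{solution} is a polymatroid $\psi$ on $V$ with
\[
\psi(v)\le\rho_v,\qquad \psi(V)\ge d,\qquad \psi(v|L)=0
\]
for all variables and rules. A \emph{code over $\FF$} for the system is a subspace of $\bigoplus_v\FF^{r\rho_v}$ of dimension at least $rd$ on which, for every rule $L\to v$, block $v$ is a function of the blocks in $L$. Here $r$ is any positive integer that makes $rd$ and all $r\rho_v$ integers.

\begin{theorem}\label{thm:embed}
Let $G$ have an obstruction. From any dependency system one can compute a placement for $G$ and a rational linear map $(\rho,d)\mapsto(\Rv,\Cv)$ with the following properties.
\begin{enumerate}
\item If the system has a code over $\FF$, then $\Rv\in\Cr_\FF(\Cv)$.
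\item If $\Rv\in\Cr(\Cv)$, then the system has an almost entropic solution. If $\Rv\in\Cr_\FF(\Cv)$, then it has an almost $\FF$-linear solution.
\item If all $\rho_v>0$ and $d<\rho(V)$, then all $C_s>0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:embed}. It uses two groups of servers. The receivers in $O$ force the interference from $S$ to be determined by its value on one group, and the conflict with $k$ forces the same for the other group. The two values are then related by an invertible map. The placement restricts which inputs each output of this map, and of its inverse, may depend on. These restrictions encode the system.

\subsection{Undecidability}

Kharlampovich \cite{Kh} constructed a finitely presented solvable group $\Gamma$ whose word problem is undecidable. The next lemma is a variant of the results of \cite{KY,Yashfe} and uses their partial Dowling geometries. Appendix \ref{app:word} gives a direct proof.

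\begin{lemma}\label{lem:word}
From a nonempty word $w$ in the generators of $\Gamma$ and their inverses, one can compute a dependency system with sizes in $\{1,2\}$ and $\rho(V)>6$ such that the following hold.
\begin{enumerate}
\item If $w\ne1$ in $\Gamma$, the system has a code over every $\FF$ for every rational $d\in[0,6)$.
\item If $w=1$ in $\Gamma$, it has no almost entropic solution for $d=6$.
\end{enumerate}
\end{lemma}

Apply Theorem \ref{thm:embed} to this system, and let $(\Rv,\Cv)$ correspond to $d=6$. If $w=1$, then $\Rv\notin\Cr(\Cv)$. If $w\ne1$, then $(\Rv,\Cv)$ is a limit of pairs $(\Rv',\Cv')$ with $\Rv'\in\Cr_\FF(\Cv')$. Since $\Cv$ is positive, for each rational $\delta>0$ we eventually have $\Cv'\le(1+\delta)\Cv$, and then $\Rv'/(1+\delta)\in\Cr_\FF(\Cv)$. So $\Rv\in\Cr_\FF(\Cv)$. By \eqref{eq:chain}, a membership test for any one of $\Cr_\FF$, $\Cr_0$, and $\Cr$ would solve the word problem of $\Gamma$. This proves the undecidability in Theorem \ref{thm:main}(b).

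\subsection{Fixed Placements}

Following the idea of \cite{CG}, we can also prescribe a whole polymatroid $\pi$ on $[m]$. For each nonempty $A\subseteq[m]$, take a variable $x_A$ of size $\pi(A)$ and a variable $y_A$ of size $\pi([m])-\pi(A)$, and let $d=\pi([m])$. Impose that $x_A$ and $(x_{\{i\}})_{i\in A}$ determine each other, that $x_{[m]}\to y_A$, and that $\{x_A,y_A\}\to x_{[m]}$. Every solution has $\psi(x_A)=\pi(A)$ for all $A$. If $\pi$ is a rank function over $\FF$, choosing complementary subspaces for the $y_A$ gives a code. Theorem \ref{thm:embed} now yields the following.

\begin{corollary}\label{cor:poly}
Let $G$ have an obstruction. For each $m$ there are a placement and a linear map $\pi\mapsto(\Rv,\Cv)$ on polymatroids on $[m]$ with these properties. If $\pi$ is a rank function over $\FF$, then $\Rv\in\Cr_\FF(\Cv)$. If $\Rv\in\Cr_\FF(\Cv)$, then $\pi$ is almost $\FF$-linear. If $\Rv\in\Cr(\Cv)$, then $\pi$ is almost entropic.
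\end{corollary}

The Fano matroid is binary, and the non-Fano matroid is ternary. By the rank inequalities of \cite{BKL}, the former is not almost $\FF$-linear in odd characteristic, and the latter is not in characteristic two. As in \cite{DFZ}, we combine them. Take the disjoint union of the parts and servers given by Corollary \ref{cor:poly} for the two matroids, with the same receivers. Running the two codes side by side achieves the combined rates with zero error. A linear code for the union restricts to a linear code for each half when the other parts are set to zero. So the combined rates lie in no $\Cr_\FF(\Cv)$. This completes the proof of Theorem \ref{thm:main}.

Our last consequence rests on a recent preprint, which is not used in any other proof. By \cite[Theorem~2]{Chen}, there are three linear forms $\lambda_1,\lambda_2,\lambda_3$ in the joint entropies of a fixed number $m$ of variables with the following property. Given $u\in\{4,4^2,\ldots\}$, it is undecidable whether
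\begin{equation}\label{eq:chen}
u^2\lambda_1+\lambda_2-3u\lambda_3\ge0
\end{equation}
holds for all entropy functions. Moreover, whenever \eqref{eq:chen} fails, it fails for a binary rank function.

\begin{corollary}
If $G$ has an obstruction, then for one fixed placement the set $\{(\Rv,\Cv):\Rv\in\Cr(\Cv)\}$ is not semialgebraic.
\end{corollary}

\begin{IEEEproof}
Use the placement of Corollary \ref{cor:poly} for this $m$. The polymatroids that are mapped into the set include all binary rank functions and are all almost entropic. So for $u\in\{4,4^2,\ldots\}$, inequality \eqref{eq:chen} holds for them exactly when it holds for all entropy functions. If the set were semialgebraic, the Tarski--Seidenberg theorem would make the answer constant for large $u$, and hence decidable.
\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}

We classified the side information graphs of distributed index coding with split messages. Without an obstruction, Shannon-type inequalities and composite coding with fixed decoding sets give the capacity region for all placements and link capacities. With an obstruction, every inner or outer bound with decidable membership is loose for some placement and some link capacities.

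Two questions remain for graphs with an obstruction. One is how many parts and servers are needed before the capacity region stops being polyhedral. The other is whether the region can be approximated to any prescribed accuracy, since our reduction concerns exact membership only.

\appendices

\section{Proof of Lemma \ref{lem:structure}}\label{app:structure}

Suppose that $G$ has no obstruction. The set $N([n])$ is empty, so consider $S=S_j\ne\emptyset$. Suppose that $k\in N(S)$ knows a message in $S$. Then $k\ne j$, and $k\notin B_j$ by the maximality of $S$. So $j$ knows message $k$, and $(S,\{j\},k)$ is an obstruction. Hence $N(S)$ is blind to $S$. If $N(S)$ contains a cycle, let $Z$ be a shortest one and let $k\in Z$. Then $(S,Z\setminus\{k\},k)$ is an obstruction. Hence $N(S)$ is acyclic.

For the rest of the proof, assume that $N(S)$ is acyclic and blind to $S$ for all $S\in\Fam$. If $j\in N(S)$, then $S$ is a linked subset of $B_j$. Thus, for $S\in\Fam$,
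\begin{equation}\label{eq:out}
j\in N(S)\ \Longrightarrow\ S\subseteq S_j .
\end{equation}
If instead $j\in S$, every receiver in $S_j\setminus S$ conflicts with $j$ and so lies in $N(S)$. Then $S_j\setminus S$ is blind to $S$, and is therefore linked. It is also acyclic, so it is empty. Since $j\notin S_j$,
\begin{equation}\label{eq:in}
j\in S\ \Longrightarrow\ S_j\subsetneq S .
\end{equation}

We show that there is no obstruction $(S,O,k)$. Since $O$ is acyclic, some $o\in O$ knows no message in $S\cup O$, and so knows message $k$. We have $S\subseteq S_o$ and $k\in N(S_o)$, so $k$ is blind to $S$. Then $O\cup\{k\}$ is blind to $S$ and linked, and it contains a cycle $Z$. Let $x,y\in Z$, where $x$ knows message $y$. Then $y\notin S_x$, and $y$ conflicts with the receivers of $S\subseteq S_x$. So $y\in N(S_x)$, and $S_x\subseteq S_y$ by \eqref{eq:out}. Going around the cycle, all $S_x$ with $x\in Z$ are equal and $Z\subseteq N(S_x)$. This is a contradiction.

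It remains to check the four properties.

1) Let $S\in\Fam$ meet $S_j$. Then $j\in S$ or $j\in N(S)$, so \eqref{eq:in} or \eqref{eq:out} applies.

2) If $S$ meets $D_j$ and $j\notin S$, then $j\in N(S)$. By \eqref{eq:out}, $S\subseteq S_j$, which is disjoint from $D_j$. This is a contradiction.

3) By \eqref{eq:out} and \eqref{eq:in}, a member of $\Fam$ strictly contains $S_j$ exactly when it contains $j$. So $H_j=S_j^+$. Since $D_j$ is blind to the nonempty set $S_j$, it lies in $N(S_j)$.

4) The set $O=N(S)\cap S^+$ is acyclic, and it is nonempty by 3). Choose $j\in O$ that knows no message in $O$. By \eqref{eq:out} and \eqref{eq:in}, $S\subseteq S_j\subsetneq S^+$, so $S_j=S$. Then $O\subseteq D_j$, and 3) gives $D_j\cap H_j=O$.

\section{Proofs of Theorems \ref{thm:key} and \ref{thm:outer}}\label{app:outer}

\emph{Theorem \ref{thm:key}.} Order $O$ so that each receiver knows, within $S\cup O$, only earlier messages of $O$. Applying \eqref{eq:P3} in this order shows that $Y$ and $X((S\cup O)^c)$ determine $X(O)$. Let $L=\{p\in P(O):M_p\subseteq U\}$, and let $Z$ be the tuple of all parts outside $P(S)\cup L$. Then $Y$ and $Z$ determine $X_L$, so
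\begin{align*}
g_{S\cup O}(U)&\ge h(Y_U\,|\,Y_{M\setminus U},Z)\\
&=h(X_L,Y_U\,|\,Y_{M\setminus U},Z)\\
&=h(X_L\,|\,Y_{M\setminus U},Z)+g_S(U).
\end{align*}
The parts outside $L$ determine $Y_{M\setminus U}$ and $Z$. By \eqref{eq:P1}, the first term is therefore $h(X_L)\ge R_O(U)$.

\emph{Theorem \ref{thm:outer}.} We use Frank's sandwich theorem \cite{Frank}. If $g$ is supermodular, $f$ is submodular, $g\le f$, and both vanish on $\emptyset$, then some vector $c$ satisfies $g(U)\le c(U)\le f(U)$ for all $U$.

We construct $c_S$ from the largest member of $\Fam$ downward, keeping $c_S(U)\ge g_S(U)$ for all $U$. This holds for $c_{[n]}=\Cv$. Given $c_{S^+}$, let $O=N(S)\cap S^+$. By Lemma \ref{lem:structure} and \eqref{eq:key},
\[
c_{S^+}(U)\ge g_{S^+}(U)\ge g_{S\cup O}(U)\ge g_S(U)+R_O(U).
\]
The function $c_{S^+}-R_O$ is submodular. So there is a vector $c_S$ with
\[
0\le g_S(U)\le c_S(U)\le c_{S^+}(U)-R_O(U)
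\]
for all $U$. By property 3) of Lemma \ref{lem:structure}, this gives \eqref{eq:region} for every $j$ with $S_j=S$. If $S_j=\emptyset$, apply \eqref{eq:key} with $S=\emptyset$ and $O=D_j\cap H_j$ to obtain
\[
c_{H_j}(U)\ge g_{H_j}(U)\ge g_{D_j\cap H_j}(U)\ge R_{D_j\cap H_j}(U).
\]

\section{Proof of Theorem \ref{thm:inner}}\label{app:inner}

By properties 3) and 4) of Lemma \ref{lem:structure}, the constraints \eqref{eq:region} include
\begin{equation}\label{eq:parent}
R_{N(S)\cap S^+}(U)\le c_{S^+}(U)-c_S(U)
\end{equation}
for every member $S\ne[n]$. In particular, $c_S$ is nondecreasing in $S$.

Fix $j$ and $L\subseteq P(D_j)$. Let $H_j=F_1\subset\cdots\subset F_m=[n]$ be the members of $\Fam$ that contain $j$, and put $F_0=S_j$. Let $L_l=L\cap P(F_l\setminus F_{l-1})$ and $U_l=\bigcup_{p\in L_l}M_p$. Consider $i\in D_j\cap(F_l\setminus F_{l-1})$. Property 2) gives $H_i=F_l$. If $l\ge2$, then $i$ conflicts with $j\in F_{l-1}$, so $i\in N(F_{l-1})$. Hence \eqref{eq:region} for $l=1$ and \eqref{eq:parent} for $l\ge2$ give
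\[
R(L_l)\le c_{F_l}(U_l)-c_{F_{l-1}}(U_l).
\]
The right side is the total length of
\[
\{(s,\tau): s\in U_l,\ c_{F_{l-1}}(s)<\tau\le c_{F_l}(s)\}.
\]
These sets are disjoint for different $l$. At each of their points, $K(s,\tau)$ meets $L_l$. It also avoids $P(S_j)$, because every $i\in S_j$ has $c_{H_i}(s)\le c_{S_j}(s)<\tau$. Summing over $l$ gives \eqref{eq:composite}.

For a linear code, fix $\epsilon\in(0,1)$ and a large $r$. Give part $p$ exactly $\lfloor(1-\epsilon)rR_p\rfloor$ symbols. For each $K$, let server $s$ send $\lfloor rC_{K,s}\rfloor$ linear combinations of the symbols of $X_K$, with distinct indeterminates as coefficients. Receiver $j$ keeps the combinations with $K\cap P(S_j)=\emptyset$ and subtracts its side information. This leaves a linear system in the symbols of $X(D_j)$.

For large $r$, \eqref{eq:composite} gives Hall's condition for matching these unknowns to equations that contain them. So the system has a minor of full column rank that is a nonzero polynomial. Over a large extension of $\FF$, we can choose the coefficients so that the minors of all receivers are nonzero. The resulting code has zero error and is vector linear over $\FF$. Letting $r\to\infty$ and then $\epsilon\to0$ gives $\Rv\in\Cr_\FF(\Cv)$.

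\section{Proof of Theorem \ref{thm:embed}}\label{app:embed}

\subsection{One Rule per Variable}

Call a system \emph{simple} if each variable $v$ has exactly one rule $L_v\to v$, and $v\notin L_v$. Simple systems are weighted versions of the guessing games of \cite{Riis}. We first reduce to this case, adapting the device of \cite{DZ} for repeated demands.

By adding the trivial rules $v\to v$, we may assume that every variable has a rule. The new system has variables $x_v$ of size $\rho_v$, and a variable $y$ of size $\rho(V)-d$ with the rule $x_V\to y$. Let $L_1\to v,\ldots,L_m\to v$ be the old rules for $v$. For this $v$, add fresh variables $\kappa_i$ and $\mu_i$ of size $\rho_v$, $i\in[m]$, with the rules
\begin{align*}
\{x_v,\kappa_1\}&\to\mu_1, & \{\mu_{i-1},\kappa_{i-1},\kappa_i\}&\to\mu_i\quad(i\ge2),\\
\{\mu_m,\kappa_m\}&\to x_v, & \{\mu_i,y\}\cup x_{L_i}&\to\kappa_i .
\end{align*}
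Let $d'$ be the total size of all the variables $x$ and $\kappa$. The new system is simple, and its parameters are linear in $(\rho,d)$.

Suppose that the old system has a code $Z$. Let the $x$ and $\kappa$ be free, let $y$ be the coset of $x_V$ modulo $Z$, and let $\mu_i=\kappa_i+x_v$. Since $y$ and $x_{L_i}$ determine $x_v$, this is a code for the new system.

Conversely, let $\psi'$ solve the new system. The $x$ and $\kappa$ determine all variables. By the choice of $d'$, they are independent and have ranks equal to their sizes. Define $\psi(L)=\psi'(x_L|y)$. Then $\psi(v)\le\rho_v$ and $\psi(V)\ge d$.

To check the rule $L_i\to v$, note that $\mu_i,\kappa_i,\ldots,\kappa_m$ determine $x_v$. Also, $x_v,\kappa_1,\ldots,\kappa_i$ determine $\mu_i$, so $(\kappa_{i+1},\ldots,\kappa_m)$ is independent of $(x_v,\mu_i,\kappa_i)$. Therefore $\mu_i$ and $\kappa_i$ alone determine $x_v$. It follows that
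\begin{align*}
\rho_v\ge\psi'(\mu_i\,|\,y,x_{L_i})&\ge\psi'(\kappa_i,x_v\,|\,y,x_{L_i})\\
&=\rho_v+\psi(v|L_i).
\end{align*}
So $\psi$ solves the old system. It is obtained from $\psi'$ by conditioning and restriction.

\subsection{The Placement}

Now let the system be simple. Put $\rho_0=\rho(V)-d$, where $0\notin V$, and let $z=\rho(V)+\rho_0$. For each $v\in V\cup\{0\}$, take two servers $q_v$ and $t_v$ of capacity $\rho_v$. They form sets $Q$ and $T$, each of total capacity $z$. Define input sets by $I(q_0)=T$, $I(t_0)=Q$, and, for $v\in V$,
\[
I(q_v)=\{t_0\}\cup\{t_u:u\in L_v\},\qquad I(t_v)=\{q_0,q_v\}.
\]

Let $(S,O,k)$ be an obstruction. Choose $a\in S$ in conflict with $k$, and any $o\in O$. For each $i\in S$, add servers $q'_i$ and $t'_i$ of capacity $z$, forming sets $Q'$ and $T'$. Put $\hat z=(|S|+1)z$. For each $i\in(S\cup O)\setminus\{o\}$, add a server $e_i$ of capacity $\hat z$, forming a set $E$. The parts and their rates are listed in Table \ref{tab:parts}. All rates and capacities are linear in the parameters, and property 3) of the theorem is immediate.

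\begin{table}[t]
\caption{The parts used in the embedding.}
\label{tab:parts}
\centering
\footnotesize
\setlength{\tabcolsep}{3pt}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|c|l|}
\hline
Part & Message & Rate & Stored on\\
\hline
$\alpha_q$, $q\in Q$ & $a$ & $C_q$ & $\{q\}\cup\{t\in T:q\in I(t)\}\cup T'$\\
$\gamma_t$, $t\in T$ & $a$ & $C_t$ & $\{t\}\cup\{q\in Q:t\in I(q)\}\cup Q'$\\
$\beta_i$, $i\in S$ & $i$ & $z$ & $\{q'_i,t'_i\}$\\
$\phi_i$, $e_i\in E$ & $i$ & $\hat z$ & $\{e_i\}$\\
$\xi$ & $o$ & $\hat z$ & $Q\cup Q'\cup E$\\
$\eta$ & $k$ & $\hat z$ & $T\cup T'$\\
\hline
\end{tabular}
\end{table}

\subsection{Achievability}

Let $Z$ be a code for the system. There is a block matrix $\Lambda$, whose row block $v$ involves only the column blocks in $L_v$, such that $\Lambda x=x$ on $Z$. Then $\mathrm{Id}-\Lambda$ has rank at most $r\rho_0$. Write $\mathrm{Id}-\Lambda=\Psi_1\Psi_2$ with inner dimension $r\rho_0$, and define
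\[
\Theta(x_0,x)=(\Psi_2x-x_0,\ \Lambda x+\Psi_1x_0)=(y_0,y).
\]
This map is invertible, with $x=y+\Psi_1y_0$ and $x_0=\Psi_2x-y_0$. Index its input blocks by $T$ and its output blocks by $Q$. Block $q$ of $\Theta$ depends only on the blocks in $I(q)$, and block $t$ of $\Theta^{-1}$ depends only on those in $I(t)$.

Write $\alpha=(\alpha_q)_q$ and $\gamma=(\gamma_t)_t$, both in $\FF^{rz}$. Cut $\xi$ into blocks $\xi_0$ and $\xi_i$, $i\in S$, of length $rz$, and cut $\eta$ likewise. The servers send
\begin{align*}
Y_Q&=\alpha+\Theta\gamma+\xi_0, & Y_T&=\Theta^{-1}\alpha+\gamma+\eta_0,\\
Y_{q'_i}&=\beta_i+\Theta\gamma+\xi_i, & Y_{t'_i}&=\beta_i-\alpha+\eta_i,
\end{align*}
and $Y_{e_i}=\phi_i+\xi$. Each server uses only parts that it stores. We have
\begin{align*}
Y_Q-\Theta Y_T&=\xi_0-\Theta\eta_0,\\
Y_{q'_i}-Y_{t'_i}-Y_Q&=\xi_i-\eta_i-\xi_0 .
\end{align*}
Thus, given $Y$, any one of $\xi$, $\eta$, and the $\phi_i$ determines all the others. Since $S\cup O\cup\{k\}$ is linked, each of its receivers knows one of these parts and recovers them all. This satisfies the receivers in $O\cup\{k\}$. Since $S$ is linked, a receiver in $S$ also knows some $\beta_i$. It obtains $\gamma$ from $Y_{q'_i}$ and $\alpha$ from $Y_{t'_i}$, and then every part $\beta_{i'}$. This proves property 1).

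\subsection{Converse}

Let $h$ satisfy \eqref{eq:P1}--\eqref{eq:P3}. For $U\subseteq M$ and $L\subseteq P(S)$, define
\[
f(U)=h(Y_U\,|\,X(S^c)),\qquad h_L(U)=h(Y_U\,|\,X_{P\setminus L}).
\]
If no server in $U'$ stores a part in $L$, then $X_{P\setminus L}$ determines $Y_{U'}$, and so
\begin{equation}\label{eq:fh}
f(U|U')\ge h_L(U).
\end{equation}

\emph{Step 1.} Let $U=Q\cup Q'\cup E$. Then $C(U)=(|S|+|O|)\hat z$ and $R_O(U)=|O|\hat z$, so \eqref{eq:key} gives $g_S(U)\le|S|\hat z$. Supermodularity, together with \eqref{eq:key} for the sets $\emptyset$ and $\{i\}$, gives
\[
g_S(E)\ge\sum_{i\in S}g_{\{i\}}(\{e_i\})\ge|S|\hat z .
\]
Since $g_S(U)=f(Q\cup Q'\,|\,T\cup T')+g_S(E)$, we conclude that
\begin{equation}\label{eq:step1}
f(Q\cup Q'\,|\,T\cup T')=0 .
\end{equation}

\emph{Step 2.} Let $L$ be a set of parts $\gamma_t$, or a single part $\beta_i$. These parts belong to one message, so $Y$ and $X_{P\setminus L}$ determine them. They are not stored on $E$. By \eqref{eq:step1}, $Y_{T\cup T'}$ and $X_{P\setminus L}$ already determine them. Hence $h_L(T\cup T')\ge R(L)$. Dropping the servers that store no part in $L$ gives
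\begin{equation}\label{eq:gamma}
h_L(T)\ge R(L)\quad\text{for }L\subseteq\{\gamma_t:t\in T\},
\end{equation}
and $h_{\{\beta_i\}}(\{t'_i\})\ge z$. The latter, with \eqref{eq:fh} and the chain rule, gives $f(T'|Q\cup T)\ge|S|z$. Using \eqref{eq:step1} again,
\begin{align*}
f(Q\cup T)+|S|z&\le f(Q\cup T\cup T')\\
&=f(T\cup T')\le f(T)+|S|z .
\end{align*}
Therefore $f(Q\cup T)=f(T)\le z$.

\emph{Step 3.} Let $L$ be a set of parts $\alpha_q$, and let $Z$ be the tuple of all parts outside $L\cup\{\eta\}$. One of the receivers $a$ and $k$ does not know the other's message. Applying \eqref{eq:P3} to that receiver and then to the other shows that $Y$ and $Z$ determine $X_L$ and $X_\eta$. These parts are stored only on $Q\cup T\cup T'$, and $C(T\cup T')=\hat z$. So
\[
R(L)+\hat z\le h(X_L,X_\eta\,|\,Z)\le h(Y_Q|Z)+\hat z .
\]
The part $\eta$ is not stored on $Q$, so it is independent of $(Y_Q,Z)$. Thus $h(Y_Q|Z)=h_L(Q)$, and
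\begin{equation}\label{eq:alpha}
h_L(Q)\ge R(L)\quad\text{for }L\subseteq\{\alpha_q:q\in Q\}.
\end{equation}
Taking all the $\alpha_q$ gives $f(Q)\ge z$. With Step 2,
\[
f(Q)=f(T)=f(Q\cup T)=z .
\]
Since $f(\{s\})\le C_s$, it follows that $f(U)=C(U)$ whenever $U\subseteq Q$ or $U\subseteq T$.

\emph{Step 4.} Fix $q\in Q$. Let $L=\{\gamma_t:t\notin I(q)\}$ and $U'=\{q\}\cup I(q)$. No server in $U'$ stores a part in $L$. By \eqref{eq:fh} and \eqref{eq:gamma},
\[
z-f(U')=f(Q\cup T\,|\,U')\ge R(L)=z-f(I(q)).
\]
Hence $f(q\,|\,I(q))=0$. The same argument with \eqref{eq:alpha} gives $f(t\,|\,I(t))=0$ for every $t\in T$.

\emph{Step 5.} For $L\subseteq V$, define $\psi(L)=f(\{t_v:v\in L\}\,|\,q_0,t_0)$. Then $\psi(v)\le\rho_v$ and $\psi(V)\ge z-2\rho_0=d$. By Step 4, $t_0$ and the $t_u$ with $u\in L_v$ determine $q_v$, while $q_0$ and $q_v$ determine $t_v$. So $\psi(v|L_v)=0$, and $\psi$ is a solution. It comes from $h$ by conditioning and restriction, so it is almost entropic or almost $\FF$-linear whenever $h$ is. This proves property 2).

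\section{Proof of Lemma \ref{lem:word}}\label{app:word}

\emph{The system.} Take as \emph{letters} a symbol $e$, the generators of $\Gamma$ and their inverses, and all nonempty prefixes of $w$ and of the relators. Impose these relations, each of the form $ab=c$:
\begin{itemize}
\item $ae=a$ and $ea=a$ for each letter $a$;
\item $ss^{-1}=e$ for each generator or inverse generator $s$;
\item $p\cdot s=ps$ for each prefix $ps$ of length at least two, with last symbol $s$;
\item $p\cdot e=e$ for each relator $p$.
\end{itemize}
They present $\Gamma$ as a semigroup. So $w=1$ in $\Gamma$ exactly when the one-letter word $w$ can be rewritten into $e$ by steps $ab\leftrightarrow c$.

The variables are $x_0,x_1,x_2$ of size two, $a_{ij}$ of size two for each letter $a$ and distinct $i,j\in\{0,1,2\}$, and $y$ of size one. The rules are the following.
\begin{enumerate}
\item[(i)] Any two of $x_i$, $x_j$, $a_{ij}$ determine the third.
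\item[(ii)] For each relation $ab=c$ and $\{i,j,l\}=\{0,1,2\}$, any two of $a_{ij}$, $b_{jl}$, $c_{il}$ determine the third.
\item[(iii)] $x_1\to y$ and $\{y,w_{01},e_{01}\}\to x_1$.
\end{enumerate}

\emph{The case $w\ne1$.} Let $\bar a\in\Gamma$ be the value of the letter $a$. Solvable groups are amenable. So for every $\delta>0$ there is a nonempty finite $\Omega\subset\Gamma$ such that all but at most $\delta|\Omega|$ of its elements $\omega$ satisfy $\omega\bar a\in\Omega$ for every letter $a$. Extend the partial map $\omega\mapsto\omega\bar a$ to a permutation $\sigma_a$ of $\Omega$. For $x\in\FF^\Omega$, put $(\Pi_ax)(\omega)=x(\sigma_a\omega)$.

Then $\Pi_e$ is the identity, and $\Pi_a\Pi_b-\Pi_c$ has rank at most $\delta|\Omega|$ for each relation $ab=c$. Since $\bar w\ne1$, the permutation $\sigma_w$ has at most $\delta|\Omega|$ fixed points. Let $Z_0$ consist of the $x$ that vanish at these fixed points and satisfy $\Pi_a\Pi_bx=\Pi_cx$ for all relations. If there are $\nu$ relations, then $\dim Z_0\ge(1-(\nu+1)\delta)|\Omega|$.

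Let $x_0,x_1,x_2$ range over $Z_0$, and set $a_{ij}=x_i-\Pi_ax_j$. Rule (i) holds. Rule (ii) holds because $c_{il}=a_{ij}+\Pi_ab_{jl}$. Let $y$ list the value of $x_1$ at one point of each cycle of $\sigma_w$ of length at least two. This takes at most $|\Omega|/2$ symbols. Since $w_{01}-e_{01}=x_1-\Pi_wx_1$, rule (iii) holds. Two independent copies of this construction fit the sizes with $r=|\Omega|$ and have dimension $6\dim Z_0$. Taking $\delta$ small, and further copies to make $rd$ an integer, gives a code for any rational $d<6$.

\emph{The case $w=1$.} Suppose that $\psi$ is an almost entropic solution with $d=6$. The variables $x_0,x_1,x_2$ determine all the others, so they are independent and have rank two each. By (iii) and (i), the variables $y,w_{01},e_{01}$ determine $x_0$ and $x_1$. Hence
\begin{equation}\label{eq:digon}
\psi(w_{01},e_{01})\ge3 .
\end{equation}

Now discard $y$. We use the copy lemma of Zhang and Yeung \cite{ZY}; see \cite[Lemma~16]{Yashfe} for almost entropic polymatroids. It allows us to replace any set of variables by $m$ copies that are conditionally independent given the remaining variables, each copy having the original joint ranks with those variables. The result is again almost entropic. Apply this for $i=0,1,2$ in turn, each time to all current variables that carry the index $i$. We still call the result $\psi$.

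We obtain $m$ \emph{points} of each \emph{type} $0,1,2$. There is a variable $x_u$ for each point $u$, and an \emph{edge} $a_{uv}$ for each letter $a$ and each ordered pair of points of different types. The variables on any three points of distinct types have the original joint ranks. All the $x_u$ are independent. Indeed, at stage $i$ the variables that are not copied are determined by the point variables of the other two types, and by induction these are independent of $x_i$.

Consider a directed path of edges. For a relation $ab=c$, we allow two moves. An \emph{expansion} replaces an edge $c_{uu''}$ by $a_{uu'},b_{u'u''}$, where $u'$ is a point of the third type that has not been used before. A \emph{contraction} replaces consecutive edges $a_{uu'},b_{u'u''}$ on points of three distinct types by $c_{uu''}$.

Represent a word $a^1a^2\cdots a^l$ by a path with labels $a^1,e,a^2,e,\ldots,a^l$ whose types alternate $0,1,\ldots,0,1$. Showing only the types, a step $ab\to c$ is carried out by
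\begin{align*}
&0\xrightarrow{a}1\xrightarrow{e}0\xrightarrow{b}1
\ \ \leadsto\ \ 0\xrightarrow{a}2\xrightarrow{e}1\xrightarrow{e}0\xrightarrow{b}1\\
&\quad\leadsto\ \ 0\xrightarrow{a}2\xrightarrow{e}0\xrightarrow{b}1
\ \ \leadsto\ \ 0\xrightarrow{a}2\xrightarrow{b}1
\ \ \leadsto\ \ 0\xrightarrow{c}1 .
\end{align*}
The reverse moves carry out $c\to ab$. Let $u$ and $v$ be points of types $0$ and $1$. Since $w=1$, for large enough $m$ a sequence of moves turns the edge $w_{uv}$ into the edge $e_{uv}$.

Let $\mathcal E$ be the set of all edges that occur in this sequence, and let $n_0$ be the number of points that occur. The first edge has two points and rank at most two. By (ii), an expansion adds one point and raises the joint rank of the edges by at most two, while a contraction does not raise it. Thus
\[
\psi(\mathcal E)\le2(n_0-1).
\]
On the other hand, $\mathcal E$ connects all $n_0$ points. By (i), $\mathcal E$ and $x_u$ determine the variables of all these points, and $x_u,x_v$ determine $w_{uv},e_{uv}$. With \eqref{eq:digon},
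\[
\psi(\mathcal E)\ge\psi(w_{uv},e_{uv})+\psi(\mathcal E\,|\,x_u,x_v)\ge3+2(n_0-2).
\]
The two bounds contradict each other.

\end{document}
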